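# A Short Proof of Dictionary Recovery by Unrolled Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled sparse coding network estimates a code by a fixed number of soft-thresholding steps and learns its dictionary by gradient descent. The main theorem of Tolooshams and Ba (2022) asserts that, when the threshold decays across layers, each update contracts the distance to the generating dictionary. We give a short, self-contained proof. Changing the sign of one true coefficient barely moves the estimates of the others, so the gradient for an atom is almost a linear combination of that atom and its target. The argument needs no support recovery, no expansion of the unrolled recursion and no spectral control of the current dictionary. The printed statement requires two amendments, and we show by an example that it is false without either one. We also give short proofs of the companion theorems on fixed thresholds and on backpropagated gradients.

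## 1 Introduction

In dictionary learning, one observes data

$$x=D^*z^*\in\mathbb R^m \tag{1}$$

with a sparse random code $z^*\in\mathbb R^p$, and seeks the columns, or atoms, of $D^*\in\mathbb R^{m\times p}$. Unrolled networks (Gregor and LeCun, 2010) estimate the code by $T$ iterations of ISTA (Daubechies et al., 2004) with the current dictionary $D$. A gradient step on the reconstruction loss then updates $D$.

Tolooshams and Ba (2022), henceforth TB, study this procedure under the name PUDLE. Their analysis culminates in Theorem 4.11, which states that the update contracts towards $D^*$ under a decaying threshold. Its proof first recovers and preserves the support (their Theorems 4.1 and 4.2). It then expands the code error through all layers (Theorem 4.4) and substitutes the expansion into the gradient. Finally, it maintains a spectral bound on $D$ (Lemma A.7) and invokes a descent theorem of Arora et al. (2015).

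We replace this chain by one comparison: we run the encoder on two samples whose codes differ in a single sign. This paper contributes the following.

- **Forward pass** Two scalar recursions bound the code error and the effect of a sign change (Lemma 4.1).
- **Dictionary recovery** The gradient for atom $j$ is nearly proportional to $AD_j-BD_j^*$ with $B>0$ (Lemma 4.2). Such a step turns $D_j$ towards $D_j^*$ even when the code is strongly biased. This proves the main theorem (Theorem 4.1).
- **Necessary amendments** The printed theorem fails for atoms that are already much more accurate than the rest, and for an offset of exact order $\sqrt{s\delta}$ as the dictionary error $\delta$ tends to zero (Proposition 4.2). Theorem 4.1 amends these two points.
- **Companion results** The same proof gives TB's Theorem 4.12 on fixed thresholds (Theorem 4.2). A separate argument of a few lines gives their Theorem 4.10 on gradient errors (Theorem 4.3).

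## 2 Related Works

Arora et al. (2015) analyzed gradient updates after one thresholding step, and Nguyen et al. (2019) treated shallow autoencoders. Rambhatla et al. (2019) removed the bias of such updates by iterating hard thresholding, and TB adapted their analysis to soft thresholding. Our decomposition (9) of a layer comes from the last two papers. Malézieux et al. (2022) compared backpropagated gradients with the lasso gradient. Christie et al. (2026) proved recovery of orthogonal dictionaries by a different algorithm. We know of no proof of TB's theorem other than the original.

Several of our ingredients are known. The induction showing that a threshold above the interference creates no false positives is that of Chen et al. (2018). Ruetz and Schnass (2023) analyzed alternating minimization through nearly diagonal moment matrices of the true and estimated codes, followed by normalization. We share this viewpoint, but their codes have a closed form on the selected support, whereas we control the moments by sign changes. Lemma A.2 is a standard covariance form of the inequality of Efron and Stein (1981); see Bobkov et al. (2001) for related representations. Stability of the lasso residual under a change of design, which underlies Theorem 4.3, appears in Bellec and Zhang (2019). We prove each of these facts in the form we use.

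## 3 Preliminaries

We work in TB's model. Each assumption below is part of theirs.

**Assumption 3.1 (Codes).** The support $S$ of $z^*$ has at most $s$ elements. For $i\ne j$, we have $P(j\in S)=q=\Theta(s/p)$ and $P(i,j\in S)=O(s^2/p^2)$. Given $S$, the nonzero entries are i.i.d. and symmetric, with variance $1$ and magnitude at least $C_{\min}\in(0,1]$. They are sub-Gaussian: $\mathbb E[\exp(z_i^{*2}/K^2)\mid S]\le2$.

**Assumption 3.2 (Generating dictionary).** $D^*$ has unit columns, and $|\langle D_i^*,D_j^*\rangle|\le\mu/\sqrt m$ for $i\ne j$. Moreover, $\mu=O(\log m)$, $\|D^*\|_2=O(\sqrt{p/m})$ and $p=O(m)$.

**Assumption 3.3 (Current dictionary).** $D$ has unit columns. After matching their order and signs, $\|D_j-D_j^*\|_2\le\delta$ for all $j$, where $\delta>0$.

Fix a step size $\alpha\in(0,1]$ and an arbitrary number $\xi\in(0,1]$. Constants, written $C$, may depend on $\alpha$, $\xi$ and the constants in the assumptions. The notation $O^*(\cdot)$ means that the implied constant is sufficiently small.

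**Network** Put $\nu=\mu/\sqrt m+2\delta$, which is TB's $\mu_l/\sqrt m$. With $\mathcal P_\beta(v)=\operatorname{sign}(v)\max(|v|-\beta,0)$ acting entrywise, the encoder is

$$z_0=0,\qquad z_{t+1}=\mathcal P_{\alpha\lambda_t}\big(z_t+\alpha D^{\mathsf T}(x-Dz_t)\big). \tag{2}$$

TB use the thresholds

$$\lambda_t=\nu\|z^*-z_t\|_1+a\quad\text{(variable)},\qquad \lambda_t=\nu\|z^*\|_1+a\quad\text{(fixed)}, \tag{3}$$

with an offset $a=O(\sqrt{s\delta})$. Their step-size condition, rearranged, is

$$2\lambda_t\le(1-\alpha)\lambda_{t-1}+(1-\delta^2/2)\,C_{\min}. \tag{4}$$

As in their analysis, the gradient is taken in the infinite-sample limit and the atoms have unit norm. The update is therefore

$$g_j=\mathbb E\big[(Dz_T-x)\,z_{T,j}\big],\qquad D_j^+=\frac{D_j-\eta g_j}{\|D_j-\eta g_j\|_2}. \tag{5}$$

We use the conditions on $\delta$, $s$ and $\alpha$ only through the next lemma. Let $\Gamma$ be a sufficiently large constant, and set

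$$\kappa=(s+\log p)\Big(\nu+\frac1{\sqrt m}\Big),\qquad a_0=\min\Big\{\Gamma\sqrt{s\delta},\ \frac{\delta\sqrt m}{\mu}\Big\}.$$

**Lemma 3.1 (Parameter range).** *Suppose $\delta=O^*(1/\log p)$, $s=O^*(\sqrt m/(1+\mu))$, $a\ge a_0$, and (4) holds at $t=1$ for either threshold in (3). Then*

$$\kappa=O^*(1),\qquad \delta\sqrt{s/\nu}\le a\le\frac1{1+\alpha}. \tag{6}$$

## 4 Unrolled Dictionary Learning

TB take the depth to be sufficiently large; here $T\ge C\log(1/\delta)$ is enough. We allow every learning rate with $0<\eta q\le1/(1-\delta^2/2)$, which includes the one chosen in their proof. Write

$$\tau=\eta q,\qquad \psi=\alpha\tau/48,\qquad h=\delta+\nu a,\qquad \rho=1-\alpha(1-2\kappa).$$

Assumptions 3.1–3.3 are in force, and the threshold is variable unless stated otherwise. All proofs are in Appendix A.

### 4.1 Forward pass

Call a sample *regular* if $\delta\|z^*\|_1\le a$. Regularity does not depend on the signs of $z^*$.

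**Lemma 4.1 (Code error and sign changes).** *Under (6), every regular sample has the following properties.*

*(i) For all $t$ and $i$, the entry $z_{t,i}$ lies between $0$ and $z_i^*$.*

*(ii) $\|z^*-z_t\|_\infty\le R_t:=\rho^t/\delta+(a+\delta\|z^*\|_1)/(1-2\kappa)$.*

*(iii) Changing the sign of $z_k^*$ changes each $z_{T,i}$ with $i\ne k$ by at most $32h(1+|z_k^*|)$.*

The code error can be of order $a$, which is typically much larger than $\delta$. By (iii), the offset affects the interaction between two coordinates only through the smaller quantity $\nu a$.

### 4.2 Backward pass

**Gradient structure** Part (iii) makes the second moments of the estimated code nearly diagonal.

**Lemma 4.2 (Two-term gradient).** *Under (6), for each $j$,*

$$g_j=q\,(AD_j-BD_j^*+w),\qquad 0\le A\le B\le1,\quad B\ge\alpha/4,\quad \|w\|_2\le C\kappa h .$$

**Dictionary learning** The shrinkage bias makes $A$ differ from $B$. Normalization absorbs this difference.

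**Proposition 4.1 (One update).** *Under (6), for each $j$,*

$$\|D_j^+-D_j^*\|_2\le(1-2\psi)\|D_j-D_j^*\|_2+C\tau\kappa h. \tag{7}$$

**Theorem 4.1 (Recovery with a variable threshold).** *Suppose $\delta=O^*(1/\log p)$ and $s=O^*(\sqrt m/(1+\mu))$. Let the offset be $a=a_0=O(\sqrt{s\delta})$, and let the step size satisfy (4). Then, for every $j$,*

$$\|D_j^+-D_j^*\|_2^2\le(1-\psi)\max\big\{\|D_j-D_j^*\|_2^2,\ \xi^2\delta^2\big\}. \tag{8}$$

*If $\tau\le1$, the update can be repeated with $\delta_l=(1-\psi)^{l/2}\delta$ in place of $\delta$ at step $l$. The iterates then satisfy $\max_j\|D_j^{(l)}-D_j^*\|_2\le\delta_l$ for all $l$.*

**Comparison with the printed statement** TB's Theorem 4.11 lists $s=O(\sqrt m)$, but it takes its setting from their Theorem 4.4, where $s=O^*(\sqrt m/(\mu\log m))$. For $\mu\ge1$, our range is wider than the latter by a factor of order $\log m$. We do not assume their bound $\|D-D^*\|_2\le2\|D^*\|_2$. There is also no failure probability, because exceptional samples are included in the expectation (5).

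The two amendments are as follows.

1. TB state (8) without the term $\xi^2\delta^2$. We obtain their inequality for every atom whose error is at least $\xi\delta$, and we obtain contraction of the largest error.
2. Within their range $a=O(\sqrt{s\delta})$, we cap the offset at $\delta\sqrt m/\mu$. Accordingly, we do not impose their lower bound $\lambda_t=\Omega(s\log m/\sqrt m)$, which does not vanish with $\delta$. The cap is inactive for $\delta\ge\Gamma^2s\mu^2/m$, and (7) covers the uncapped offset $\Gamma\sqrt{s\delta}$ for smaller $\delta$ as well.

Both are forced by the following example.

**Proposition 4.2 (An exact atom moves).** *For every large $m$, there are a model with $s=2$, $\mu=1$ and a constant $c_m>0$ with the following property. For every small $\delta$, there is a dictionary with $D_1=D_1^*$ and $\|D-D^*\|_2=\max_j\|D_j-D_j^*\|_2=\delta$ such that, for all $a\in[2\delta,1/8]$ and all large $T$, condition (4) holds and*

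$$\|D_1^+-D_1^*\|_2\ge c_m\tau a .$$

Thus the printed inequality fails for $j=1$, whatever the value of $\psi$. If $a/\delta\to\infty$ as $\delta\to0$, even the largest error increases. This happens for $a=\Gamma\sqrt{s\delta}$ and for any constant offset in the stated range.

For a fixed threshold, neither amendment is needed.

**Theorem 4.2 (Recovery with a fixed threshold).** *Under the hypotheses of Lemma 3.1 with the fixed threshold, for every $j$,*

$$\|D_j^+-D_j^*\|_2^2\le(1-\psi)\|D_j-D_j^*\|_2^2+\tau(C_{\min}\nu)^2 .$$

The fixed threshold of every nonzero sample is at least $C_{\min}\nu$, so this implies TB's Theorem 4.12.

**Backpropagated gradients** Now let all samples and layers share one threshold $\lambda>0$, and let $\alpha\|D\|_2^2<1$. Write $r_t=Dz_t-x$, and let $J_t^+$ be the adjoint of $J_t=\partial z_t/\partial D$. TB compare

$$g_t^{\text{ae-ls}}=\mathbb E\big[r_tz_t^{\mathsf T}+J_t^+D^{\mathsf T}r_t\big],\qquad g_t^{\text{ae-lasso}}=g_t^{\text{ae-ls}}+\lambda\,\mathbb E\big[J_t^+\operatorname{sign}(z_t)\big]$$

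with $g^*=\mathbb E[(D-D^*)z^*z^{*\mathsf T}]$. Let $\hat z^*$ minimize $\frac12\|x-D^*z\|_2^2+\lambda\|z\|_1$, and put $\hat\delta^*=\mathbb E\|\hat z^*-z^*\|_2$.

**Theorem 4.3 (Gradient errors).** *Suppose $\|J_t\|_2\le M_J$, and the codes $z^*,\hat z^*,z_t$ have Euclidean norm at most $Z$. Then*

$$\limsup_{t\to\infty}\|g_t^{\text{ae-ls}}-g^*\|_F=O\big(\|D-D^*\|_2+\hat\delta^*\big),$$

*with a constant depending only on $Z$, $M_J$, $\|D\|_2$ and $\|D^*\|_2$. If the $z_t$ are eventually $s$-sparse, the same bound plus $M_J\lambda\sqrt s$ holds for $g_t^{\text{ae-lasso}}$.*

TB use the same hypotheses, with the bound on the codes entering through their Lipschitz constants. Their Theorem 4.10 has two further terms, $\|D-D^*\|_2^2$ and a Jacobian bias. Neither is needed.

## 5 Conclusions

Unrolled sparse coding recovers the dictionary because each estimated coefficient depends only weakly on the signs of the others. The bias of a coefficient then mainly rescales the two terms of the gradient, and the normalized update still moves towards the true atom. The remaining effect of the offset has order at most $\kappa\nu a$, and it vanishes when the offset shrinks with the dictionary error.

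## References

S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.

P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. arXiv:1902.08885, 2019.

S. G. Bobkov, F. Götze and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

X. Chen, J. Liu, Z. Wang and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812, 2026.

I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57, 2004.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

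K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

B. Malézieux, T. Moreau and M. Kowalski. Understanding approximate and unrolled dictionary learning for pattern recovery. *ICLR*, 2022.

T. V. Nguyen, R. K. W. Wong and C. Hegde. On the dynamics of gradient descent for autoencoders. *AISTATS*, 2019.

S. Rambhatla, X. Li and J. Haupt. NOODL: provable online dictionary learning and sparse coding. *ICLR*, 2019.

S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

B. Tolooshams and D. Ba. Stable and interpretable unrolled dictionary learning. *Transactions on Machine Learning Research*, 2022. arXiv:2106.00058.

## A Appendix - proofs

### A.1 Notation

Let $e_t=z^*-z_t$, $H=D^{\mathsf T}D-I$ and $F=D^{\mathsf T}(D^*-D)$. The entries of $F$ have magnitude at most $\delta$. Those of $H$ and of $H+F=D^{\mathsf T}D^*-I$ have magnitude at most $\nu$, because replacing one atom by its target changes an inner product by at most $\delta$. Substituting (1) into (2) gives

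$$z_{t+1}=\mathcal P_{\alpha\lambda_t}\big((1-\alpha)z_t+\alpha z^*+\alpha n_t\big),\qquad n_t=He_t+Fz^*, \tag{9}$$

where

$$\|n_t\|_\infty\le\nu\|e_t\|_1+\delta\|z^*\|_1. \tag{10}$$

Under (6), we have $2s\delta\le s\nu\le\kappa\le1/4$. Hence $\rho\le1-\alpha/2$, and our choice of depth ensures $T\rho^{T-1}\le\delta^2$.

### A.2 Basic lemmas

**Lemma A.1 (Soft thresholding).** *$\mathcal P_\beta(v)$ is $1$-Lipschitz in $v$ and in $\beta$, and $|\mathcal P_\beta(v+n)-v|\le\beta+|n|$. If $|n|\le\beta$, then $\mathcal P_\beta(v+n)$ lies between $0$ and $v$.*

*Proof.* The first claims are immediate from the definition. For the last, take $v\ge0$ by symmetry, and apply the nondecreasing map $\mathcal P_\beta$ to $-\beta\le v+n\le v+\beta$. ∎

For a function $f$ of $z^*$, let $\partial_kf$ be half the difference between $f(z^*)$ and its value after the sign of $z_k^*$ is changed. Write $\|f\|_S=\mathbb E[f^2\mid S]^{1/2}$.

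**Lemma A.2 (Covariance).** *If $f$ and $f'$ are odd, square-integrable functions of $z^*$, then*

$$\big|\mathbb E[ff'\mid S]\big|\le\sum_{k\in S}\|\partial_kf\|_S\,\|\partial_kf'\|_S .$$

*Proof.* Given $S$ and the magnitudes, the signs $\sigma_k$ are independent and uniform. Expand $f=\sum_{U\subseteq S}f_U\prod_{k\in U}\sigma_k$, with coefficients depending on the magnitudes, and expand $f'$ likewise. Oddness gives $f_\emptyset=0$, so

$$\big|\mathbb E[ff'\mid S]\big|\le\sum_{k\in S}\mathbb E\Big[\sum_{U\ni k}|f_Uf'_U|\ \Big|\ S\Big].$$

The terms of $f$ with $U\ni k$ add up to $\partial_kf$. Apply Cauchy–Schwarz for each $k$. ∎

**Proof of Lemma 3.1.** We have $\|n_0\|_\infty=\|(H+F)z^*\|_\infty\le\lambda_0$. By Lemma A.1, $|z_{1,i}|\le\alpha|z_i^*|$ for all $i$. Hence $\lambda_1\ge(1-\alpha)\lambda_0+\alpha a$ for both thresholds, and (4) gives

$$1\ge2\lambda_1-(1-\alpha)\lambda_0\ge(1-\alpha)\lambda_0+2\alpha a\ge(1+\alpha)a .$$

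In particular $a_0\le1$, so either $s\delta\le\Gamma^{-2}$ or $s\delta\le s\mu/\sqrt m$. In both cases $s\delta$ is small. The terms $\delta\log p$ and $s(1+\mu)/\sqrt m$ are small by hypothesis. The latter forces $m$ to be large, so $(1+\mu)\log p/\sqrt m$ is small too. Thus $\kappa=O^*(1)$.

Finally, $\sqrt{s\delta}\ge\delta\sqrt{s/\nu}$ because $\nu\ge\delta$. Also $\delta\sqrt m/\mu\ge\delta/\nu\ge\delta\sqrt{s/\nu}$ because $s\nu\le1$. ∎

### A.3 Forward pass proof details

**Proof of Lemma 4.1.** (i) By (10) and regularity, $\|n_t\|_\infty\le\lambda_t$. By (9) and Lemma A.1, $z_{t+1,i}$ lies between $0$ and $(1-\alpha)z_{t,i}+\alpha z_i^*$. The claim follows by induction.

(ii) By (i), $e_t$ is supported on $S$, so $\nu\|e_t\|_1\le\kappa\|e_t\|_\infty$. Lemma A.1 gives

$$\|e_{t+1}\|_\infty\le(1-\alpha)\|e_t\|_\infty+\alpha(\lambda_t+\|n_t\|_\infty)\le\rho\|e_t\|_\infty+\alpha(a+\delta\|z^*\|_1).$$

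Iterate this from $\|e_0\|_\infty\le a/\delta\le1/\delta$.

(iii) Mark with a prime the run in which the sign of $z_k^*$ is changed. That sample is also regular, with the same $R_t$. Put $u_t=\max_{i\ne k}|z_{t,i}-z'_{t,i}|$. By (i) and (ii), $\|e_t-e_t'\|_1\le su_t+2R_t$. Therefore

$$|\lambda_t-\lambda_t'|\le\kappa u_t+2\nu R_t,\qquad \|n_t-n_t'\|_\infty\le\kappa u_t+2\nu R_t+2\delta|z_k^*| .$$

The two true codes agree at every $i\ne k$. So (9) and the Lipschitz bounds give

$$u_{t+1}\le\rho u_t+\alpha\big(4\nu R_t+2\delta|z_k^*|\big).$$

Since $u_0=0$, $R_t\le\rho^t/\delta+4a$ and $\alpha/(1-\rho)\le2$, we obtain

$$u_T\le4\nu T\rho^{T-1}/\delta+32\nu a+4\delta|z_k^*|\le\delta+32\nu a+4\delta|z_k^*| .\qquad∎$$

### A.4 Backward pass proof details

**Proof of Lemma 4.2.** Let $y=z_T$ on regular samples, and $y=0$ otherwise. The regular samples contribute

$$D\,\mathbb E[yy_j]-D^*\,\mathbb E[z^*y_j] \tag{11}$$

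to $g_j$. An irregular sample has $\|z^*\|_2^2>a^2/(s\delta^2)\ge1/\nu\ge(s+\log p)/\kappa$. Markov's inequality for $\exp(\|z^*\|_2^2/K^2)$ therefore gives, for small $\kappa$,

$$P(\text{irregular}\mid S)\le2^s\exp\Big(-\frac{s+\log p}{K^2\kappa}\Big)\le\kappa^2p^{-8}. \tag{12}$$

*Diagonal terms.* The $j$-th entries of the two moment vectors in (11) contribute $q(AD_j-BD_j^*)$, where

$$A=\mathbb E[y_j^2\mid j\in S],\qquad B=\mathbb E[z_j^*y_j\mid j\in S].$$

Lemma 4.1(i) gives $0\le A\le B\le1$. On regular samples, $z_j^*y_j\ge z_j^{*2}-|z_j^*|R_T$. By (12) and Cauchy–Schwarz, irregular samples carry at most $C\kappa$ of the unit variance of $z_j^*$. Also $\mathbb E[|z_j^*|\mid S]\le1$ and $\mathbb E[|z_j^*|\,\|z^*\|_1\mid S]\le s$. Hence

$$B\ge1-C\kappa-\delta-\frac{a+s\delta}{1-2\kappa}\ge1-a-C'\kappa\ge\frac\alpha4 ,$$

where the last step uses $1-a\ge\alpha/2$.

*Off-diagonal terms.* Let $i\ne j$, and let $f$ be $y_i$ or $z_i^*$. The product $fy_j$ vanishes unless $i,j\in S$, and both factors are odd functions of $z^*$. By Lemma 4.1(i) and (iii), $\|\partial_if\|_S\le1$ and $\|\partial_kf\|_S\le Ch$ for $k\ne i$. The same bounds hold for $y_j$, with $j$ in place of $i$. Since $sh\le2\kappa\le1$, Lemma A.2 gives

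$$\big|\mathbb E[fy_j\mid S]\big|\le2Ch+s(Ch)^2\le C'h .$$

Let $v$ be either moment vector in (11), with its $j$-th entry set to zero. We have shown that $\|v\|_\infty\le Chs^2/p^2$. Both $\|D^*v\|_2$ and $\|Dv\|_2$ are then at most

$$\|D^*\|_2\|v\|_2+\delta\|v\|_1\le C\Big(\frac p{\sqrt m}+\delta p\Big)\frac{hs^2}{p^2}\le C'q\kappa h .$$

*Irregular samples.* Let $b=\delta\|z^*\|_1>a$. For $i\notin S$, the bound $|n_{t,i}|\le\lambda_t+b$ in (9) gives $|e_{t+1,i}|\le(1-\alpha)|e_{t,i}|+\alpha b$. For $i\in S$, Lemma A.1 gives $|e_{t+1,i}|\le(1-\alpha)|e_{t,i}|+2\alpha(\nu\|e_t\|_1+b)$. Summing over $i$,

$$\|e_{t+1}\|_1\le\rho\|e_t\|_1+2\alpha pb,\qquad\text{so}\qquad \|e_T\|_1\le5pb .$$

Thus $\|Dz_T-x\|_2\le\|e_T\|_1+b\le6pb$ and $|z_{T,j}|\le6p\|z^*\|_1$. By Cauchy–Schwarz, (12) and $\mathbb E\|z^*\|_1^4\le Cs^4$, the contribution of these samples to $g_j$ has norm at most

$$36p^2\delta\;\mathbb E\big[\|z^*\|_1^2\,\mathbf 1_{\text{irregular}}\big]\le C\kappa\delta s^2/p^2\le C'q\kappa h .\qquad∎$$

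**Proof of Proposition 4.1.** Let $d=\|D_j-D_j^*\|_2\le1/2$, and note that $\tau\le5/4$. Divide $D_j-\eta g_j$ by $N=1+\tau(B-A)\in[1,3]$. By Lemma 4.2, the result is

$$v=(1-\theta)D_j+\theta D_j^*+w',\qquad \theta=\frac{\tau B}N\in\Big[4\psi,\frac54\Big],\qquad \omega:=\|w'\|_2\le C\tau\kappa h\le\frac18 .$$

We have $\|(1-\theta)D_j+\theta D_j^*\|_2^2=1-\theta(1-\theta)d^2\ge1-\theta/4$. Hence $\|v\|_2\ge1-\theta/4-\omega\ge1/2$. Since $D_j^+=v/\|v\|_2$, expanding the squares shows that

$$\|v-D_j^*\|_2^2=(\|v\|_2-1)^2+\|v\|_2\,\|D_j^+-D_j^*\|_2^2 .$$

Using $(1-\zeta)^{-1/2}\le1+\zeta$ on $[0,1/2]$, we conclude that

$$\|D_j^+-D_j^*\|_2\le\big(|1-\theta|d+\omega\big)\big(1+\theta/4+\omega\big)\le(1-\theta/2)d+2\omega .$$

The last step uses $|1-\theta|(1+\theta/4)\le1-\theta/2$ on $[0,5/4]$. ∎

**Proof of Theorem 4.1.** Lemma 3.1 gives (6). Since $a\le\min\{1,\delta\sqrt m/\mu\}$,

$$h=\delta+\mu a/\sqrt m+2\delta a\le4\delta .$$

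For small $\kappa$, the last term of (7) is therefore at most $\psi\xi\delta$. The right side of (7) is then at most $(1-\psi)\max\{\|D_j-D_j^*\|_2,\xi\delta\}$, and squaring gives (8).

When $\delta$ decreases, so do $\kappa$ and $a_0$. The lower bound on $a_0$ in (6) needs only $s\nu\le1$. Hence (6) persists, and the step can be repeated. ∎

This completes the proof of the main theorem.

### A.5 Proofs of the companion results

**Proof of Theorem 4.2.** We first check that Lemma 4.1(i) now holds for every sample. If it holds at layer $t$, then $e_{t,k}=\varphi_kz_k^*$ with $\varphi_k\in[0,1]$. Thus $n_{t,i}=\sum_k(\varphi_kH_{ik}+F_{ik})z_k^*$, and each coefficient lies between $F_{ik}$ and $(H+F)_{ik}$. So $\|n_t\|_\infty\le\nu\|z^*\|_1\le\lambda_t$, and the induction continues.

The recursion in (ii) now gives $\|e_T\|_\infty\le a+3\nu\|z^*\|_1$. In (iii), the two runs have equal thresholds, and $|e_{t,k}|,|e'_{t,k}|\le|z_k^*|$. Hence $u_{t+1}\le\rho u_t+3\alpha\nu|z_k^*|$, and $u_T\le6\nu|z_k^*|$.

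The proof of Lemma 4.2 therefore applies with $y=z_T$, with no irregular samples, and with $\nu$ in place of $h$. It gives $B\ge1-a-3\kappa\ge\alpha/4$, and (7) follows with $\nu$ in place of $h$. By convexity of the square,

$$\|D_j^+-D_j^*\|_2^2\le(1-2\psi)\|D_j-D_j^*\|_2^2+C\tau\kappa^2\nu^2 .$$

For small $\kappa$, we have $C\kappa^2\le C_{\min}^2$. ∎

**Proof of Proposition 4.2.** Let $p=m-1$ and $\gamma=1/\sqrt m$. Take the atoms of $D^*$ orthonormal, except that $\langle D_1^*,D_2^*\rangle=\gamma$. Obtain $D$ by rotating the third atom through distance $\delta$ towards the direction orthogonal to all atoms. Let $S$ be a uniformly random pair, with entries $\pm1$.

Every sample is regular, which is all that the proof of Lemma 4.1(i) uses. So $z_t$ is supported on $S$ and $\lambda_t\le2\nu+a$, which implies (4).

Samples with $1\notin S$ contribute nothing to $g_1$. If $S=\{1,k\}$ with $k\ge3$, then $H$ and $F$ are diagonal on $S$. Changing the sign of $z_k^*$ then negates $z_{T,k}$ and fixes $z_{T,1}$. These samples therefore contribute a multiple of $D_1$.

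If $S=\{1,2\}$, put $\sigma=z_1^*z_2^*$. Then $Fz^*=0$ and $Hz^*=\sigma\gamma z^*$. By (9), $e_t=\ell_tz^*$ with $\ell_t\in[0,1]$, where

$$\ell_{t+1}=\big(1-\alpha(1+\sigma\gamma-2\nu)\big)\ell_t+\alpha a,\qquad \ell_t\to L_\sigma=\frac a{1+\sigma\gamma-2\nu}\le\frac14 .$$

In the limit, $(Dz_T-x)z_{T,1}=-L_\sigma(1-L_\sigma)(D_1+\sigma D_2)$. The coefficient of $D_2$ in $g_1$ thus tends to

$$\frac{(L_--L_+)(1-L_--L_+)}{p(p-1)}\ge\frac{\gamma a}{p^2}.$$

The vector $D_1-\eta g_1$ has bounded norm. For large $T$, its component orthogonal to $D_1^*$ has norm at least $\eta\gamma a/(2p^2)$. This proves the claim. ∎

The same failure occurs without normalization. For fixed $T$, it also survives a slight smoothing of the $\pm1$ law, by continuity, so it applies to codes with a density.

**Proof of Theorem 4.3.** For $\alpha\|D\|_2^2<1$, ISTA converges to a minimizer $\hat z$ of $\frac12\|x-Dz\|_2^2+\lambda\|z\|_1$ (Daubechies et al., 2004). Put $\Delta=D-D^*$, $r=D\hat z-x$ and $r^*=D^*(\hat z^*-z^*)$.

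The vectors $-D^{\mathsf T}r$ and $-D^{*\mathsf T}r^*$ are subgradients of $\lambda\|\cdot\|_1$ at $\hat z$ and $\hat z^*$. By monotonicity, $\langle D^{\mathsf T}r-D^{*\mathsf T}r^*,\hat z-\hat z^*\rangle\le0$. Substituting $D(\hat z-\hat z^*)=r-r^*-\Delta\hat z^*$ and $D^*(\hat z-\hat z^*)=r-r^*-\Delta\hat z$ gives

$$\|r-r^*\|_2^2\le\langle r,\Delta\hat z^*\rangle-\langle r^*,\Delta\hat z\rangle\le Z\|\Delta\|_2\big(\|r\|_2+\|r^*\|_2\big).$$

If $\|r\|_2>3\|r^*\|_2$, this yields $\|r\|_2\le3Z\|\Delta\|_2$. Hence $\mathbb E\|r\|_2\le3\|D^*\|_2\hat\delta^*+3Z\|\Delta\|_2$. By the triangle inequality and dominated convergence,

$$\limsup_{t\to\infty}\|g_t^{\text{ae-ls}}-g^*\|_F\le\big(Z+M_J\|D\|_2\big)\,\mathbb E\|r\|_2+Z^2\|\Delta\|_2 .$$

The additional integrand in $g_t^{\text{ae-lasso}}$ is bounded, and eventually has norm at most $M_J\lambda\sqrt s$. ∎

## B Appendix - limitations

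As in TB's analysis, the data are noiseless, the gradient is a population gradient, and the thresholds (3) use the true code. Lemma 3.1 shows that the step-size condition (4) forces $s\delta$ to be small. The effective radius of the theorem is therefore of order $1/(s+\log p)$, although only $1/\log p$ appears explicitly in its hypotheses. Theorem 4.3, like the original, gives upper bounds only, and so does not by itself rank the two backpropagated gradients.
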